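# Principal minors of tree-like matrices: Exact regimes of the cavity approach and a sharp threshold at weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of the $\beta$th powers of the principal minors of a positive matrix is the partition function of a repulsive gas of indices. Ramezanpour and Rajabpour estimated it by the cavity method and saw no phase transition for Laplacians of random regular graphs. We study real positive semidefinite matrices on locally tree-like graphs of bounded degree, whose universal covers have spectrum in a fixed interval $[a,b]\subset(0,\infty)$. For Laplacians of regular graphs of degree $K\ge3$, we prove that the cavity free energy is asymptotically exact and real analytic at every $\beta>0$. For general entries it is exact when $\beta\le2$, and when $\beta\le1+\sqrt3$ under diagonal dominance. If the off-diagonal entries are small in terms of $a$ and $b$, the cavity equations have a unique solution and give the free energy for all $\beta\le27/2$. This constant is sharp: for each larger $\beta$ the conclusion fails, for suitable $a,b$, at arbitrarily weak coupling. For $\beta\le2$ we also show that the free energy of positive semidefinite matrices with bounded degrees and entries is determined by their local limit, which need not be a tree.

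## I. Introduction

A principal minor of a positive matrix is the squared volume spanned by a subset of vectors. Raising it to a power $\beta$ gives a Boltzmann weight that favors diverse subsets. The sum of these weights normalizes exponentiated determinantal processes and gives the Shannon–Rényi entropies of free fermions [2,3]. For a graph Laplacian, each minor counts the spanning forests with a prescribed set of roots. The sum is a single determinant at $\beta=1$, but no such formula is known for other positive powers.

Ramezanpour and Rajabpour [1] treated sparse matrices by applying the Bethe approximation twice: to the Gaussian integral representing a minor, and then to the sum over minors. They expected the result to be asymptotically exact for diagonally dominant matrices on locally tree-like graphs. They found no finite-temperature transition for Laplacians of random regular graphs, and asked what happens for an arbitrary positive matrix.

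The closest rigorous results concern $\beta=1$. Lyons [4] proved that the growth rate of the number of spanning trees is a local quantity, and Mészáros [5] did the same for the Shannon entropy of determinantal measures. The theory of Dembo, Montanari and Sun [6] treats nearest-neighbor interactions, whereas a minor couples indices at all distances. On the algorithmic side, the sum can be approximated efficiently for $\beta\le1$ [7] and $\beta=2$ [8], and is hard to approximate for very large $\beta$ [9]. These algorithms do not identify the thermodynamic limit.

Here we prove both predictions of Ref. [1] for regular Laplacians of every degree $K\ge3$, at all temperatures. We then remove diagonal dominance. The cavity solution is exact up to $\beta=2$ for couplings of any strength. For weak couplings, as at large degree, positivity of the matrix excludes a transition up to $\beta=27/2$, and a transition does occur beyond this value.

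We use two methods. One is a contraction of the cavity recursion, in the spirit of the potential method for two-spin systems [10]. The other starts from a variance inequality of Chen and Liu [8], which builds on Ref. [11]. It uses field dynamics [12] and its entropy contraction [13] to show that a local algorithm reproduces the Gibbs averages, and then plants each cavity solution in a finite matrix. Shriver [14] earlier compared dynamics on trees and on finite models for nearest-neighbor systems. Our passage from local averages to the free energy adapts the interpolation of Ref. [6].

Section II states the results, Sec. III proves exactness, and Sec. IV lists what remains open. The appendices contain the variance bound (A), the local algorithm (B), and the mean-field example that gives sharpness (C).

## II. The problem statement and definitions

Let $A$ be a real symmetric positive semidefinite $N\times N$ matrix. Its graph joins $i\ne j$ when $A_{ij}\neq0$, and $\partial i$ is the set of neighbors of $i$. A configuration is a set $S$ of indices, with indicators $c_i$. For $\beta>0$ put

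$$Z=\sum_S(\det A_S)^\beta,\qquad \Phi(A)=\frac1N\ln Z .\tag{1}$$

The free energy density is $-\Phi/\beta$. We write $\nu$ for the Gibbs measure and $\langle\cdot\rangle$ for its averages. A sequence of matrices is *locally tree-like* if, for every $g$, the fraction of indices on cycles of length at most $g$ tends to zero.

Let $\tilde A$ be the operator obtained by lifting the entries of $A$ to the universal covering tree of each component. We assume

$$aI\preceq\tilde A\preceq bI,\qquad a>0.\tag{2}$$

For a directed edge $i\to j$, restrict $\tilde A$ to the branch at $i$ that avoids $j$. Let $\bar v_{i\to j}$ be the $(i,i)$ entry of the inverse of this restriction. A *message* $M_{i\to j}$ is a probability measure on $[0,\bar v_{i\to j}]$. For independent $v_{k\to i}\sim M_{k\to i}$, set

$$Y_i=A_{ii}-\sum_{k\in\partial i}A_{ik}^2v_{k\to i},\qquad Y_{i\to j}=A_{ii}-\sum_{k\in\partial i\setminus j}A_{ik}^2v_{k\to i}.$$

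The cavity equations and the Bethe functional are

$$M_{i\to j}=\frac{\delta_0+\mathbb E\big[Y_{i\to j}^\beta\,\delta_{1/Y_{i\to j}}\big]}{1+\mathbb E\,Y_{i\to j}^\beta},\tag{3}$$

$$N\Phi_{\rm B}=\sum_i\ln\big(1+\mathbb E\,Y_i^\beta\big)-\sum_{(ij)}\ln\mathbb E\big(1-A_{ij}^2v_{i\to j}v_{j\to i}\big)^\beta .\tag{4}$$

These are the higher-level equations of Ref. [1], with our $v$ standing for their product $cv$. Since $Y_{i\to j}\ge1/\bar v_{i\to j}$, Eq. (3) maps messages continuously to messages. A solution therefore exists by the Schauder–Tychonoff theorem.

We consider five regimes.

| Regime | Matrices | Range |
|---|---|---|
| (A) | degrees at most $K$, where $K\ge3$; $A_{ii}\ge K$; $K^2A_{ij}^2\le A_{ii}A_{jj}$ for $i\ne j$ | all $\beta$ |
| (B) | $A_{ij}^2\le\eta$ for $i\neq j$ | $\beta\le27/2$ |
| (C) | no further condition | $\beta\le2$ |
| (D) | diagonally dominant | $\beta\le1+\sqrt3$ |
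| (E) | $A\succeq I$ | all $\beta$ |

**Theorem 1.** *For $0<a<b$ there is $\eta=\eta(a,b)>0$ with the following property. Let $A_n$ be a locally tree-like sequence of positive semidefinite matrices of bounded degree satisfying (2). Suppose the sequence lies in one of the regimes (A)–(E), with $a\ge1$ in regime (E). Then (3) has a unique solution for each $A_n$, and*

$$\Phi(A_n)-\Phi_{\rm B}(A_n)\to0 .$$

*In regimes (A) and (B), the cover has a unique Gibbs measure, and $\Phi_{\rm B}(A_n)$ is real analytic in $\beta$ on the stated range.*

**Corollary.** *Let $K\ge3$, $\Lambda\ge K$ and $0<\gamma\le\Lambda$. On a random $K$-regular graph, take $A_{ii}=\Lambda$ and $A_{ij}=-\gamma/K$ on edges. For every $\beta>0$, $\Phi$ converges in probability to its cavity value, which is real analytic on $(0,\infty)$. The Laplacian is the case $\Lambda=\gamma=K$.*

Indeed, these matrices are in regime (A), and (2) holds because $2\sqrt{K-1}<K$. The unique solution is the homogeneous one, so it does not depend on the graph.

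**Theorem 2.** *For each $\beta>27/2$ there are $t\in(0,1/4)$ and $\Lambda,\delta>0$ such that the following holds for all large $K$. There are two locally tree-like sequences $A_n,A_n'$ of positive definite matrices on $K$-regular graphs, with diagonal entries $\Lambda$ and edge entries $\pm\Lambda\sqrt{t/K}$, for which*

$$\liminf\Phi(A_n')\ge\limsup\Phi(A_n)+\delta .$$

These covers satisfy (2) with $a,b=\Lambda(1\mp2\sqrt t)$ for every $K$. If the cavity solutions were unique, both sequences would have the same homogeneous value of $\Phi_{\rm B}$. So the constant $27/2$ in Theorem 1 cannot be increased.

The last result needs no tree structure. A sequence *converges locally* if, for each radius, the weighted ball around a uniformly random index converges in law.

**Theorem 3.** *Let $A_n$ be a locally convergent sequence of positive semidefinite matrices with bounded degrees and entries, in regime (C), (D) or (E). Then $\Phi(A_n)$ converges, and the limit depends only on the local limit. The norm of the covariance matrix of the $c_i$, and the variance of the energy $-\ln\det A_S$ divided by $N$, are bounded in terms of $\beta$ and $\sup_n\|A_n\|$.*

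## III. Bethe approximation of the partition function

### A. Green functions and regularization

Suppose $aI\preceq A\preceq bI$ on a finite or infinite graph. Let $G^S$ be the inverse of $A_S$, extended by zeros, and put $r_i(S)=1/G^{S+i}_{ii}\in[a,b]$. Here $S\pm i$ is $S$ with $i$ added or removed. In the finite case $r_i=\det A_{S+i}/\det A_{S-i}$.

A *Gibbs measure* is a law under which each $i$ is present with probability $r_i^\beta/(1+r_i^\beta)$, given the other indices. Polynomial approximation of $1/x$ on $[a,b]$ gives numbers $\epsilon_R\to0$ such that

$$|r_i(S)-r_i(S')|\le\epsilon_R\quad\text{if $S$ and $S'$ agree within distance $R$ of $i$.}\tag{5}$$

A *local observable* $\phi$ is a continuous function of a rooted ball of fixed radius, with its entries, its configuration, and possibly marks from a finite set. We require invariance under conjugation by diagonal sign matrices. On a tree this means that $\phi$ ignores the signs of the edges. We write $\bar\phi$ for the average over the root. By (5), $G^S_{ii}$ is a uniform limit of local observables.

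For every finite positive semidefinite $A$ and every $x>0$,

$$0\le\Phi(A+xI)-\Phi(A)\le\max(\beta x,x^\beta),\qquad \partial_x\Phi(A+xI)=\frac\beta N\langle\operatorname{tr}G^S\rangle ,\tag{6}$$

where the last average refers to $A+xI$. To see the upper bound, note that the vector of minors of $A+xI$ is $T^{\otimes N}$ applied to that of $A$, with $T=\left(\begin{smallmatrix}1&0\\x&1\end{smallmatrix}\right)$. Each factor multiplies the sum of $\beta$th powers by at most $(1+x)^\beta$ if $\beta\ge1$, and by at most $1+x^\beta$ if $\beta\le1$.

*Remark.* In regimes (C) and (D), assumption (2) can be arranged at arbitrarily small cost whenever the entries are bounded. Delete the $o(N)$ indices on short cycles, which changes $\ln Z$ by $o(N)$. Balls of radius $R$ in the cover are then principal submatrices of $A$. Cutting the rooted cover at every $R$th level, and averaging over the $R$ offsets, gives $\tilde A\succeq-\max_iA_{ii}/(R-1)$. Now add $xI$ and use (6).

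### B. From messages to the free energy

A solution of (3) defines a measure $P$ on the cover. For a finite subtree $D$, give $S\cap D$ and the variables on edges entering $D$ the law proportional to

$$\Big(\det\Big[\tilde A-\operatorname{diag}\Big(\sum_{k\notin D}A_{ik}^2v_{k\to i}\Big)\Big]_{S\cap D}\Big)^\beta\prod M_{k\to i}(dv_{k\to i}).\tag{7}$$

Eliminating a leaf $i$ of $D$ by a Schur complement produces the factor $Y_{i\to j}^{\beta c_i}$ and the variable $v_{i\to j}=c_i/Y_{i\to j}$. By (3), these laws are consistent.

The recursion for $v$ is monotone. The boundary values $0$ and $\bar v$ correspond to an empty and a full exterior. By (5), each $v_{i\to j}$ is therefore the Green function of its branch restricted to $S$. Hence $P$ is a Gibbs measure, and it is invariant under deck transformations. In $P[\bar\phi]$ we average over one lift of each index.

Taking $D$ to be a single index shows that

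$$M_{i\to j}\text{ is the law of }G^S_{ii}\text{ given }c_j=0,\qquad P[G^S_{ii}]=\frac{\mathbb E\,Y_i^{\beta-1}}{1+\mathbb E\,Y_i^\beta}.\tag{8}$$

In particular, $P$ determines the messages. Equation (3) also gives

$$\int(1-wv)^\beta M_{i\to j}(dv)=\frac{1+\mathbb E(Y_{i\to j}-w)^\beta}{1+\mathbb E\,Y_{i\to j}^\beta}.\tag{9}$$

Take $w=A_{ij}^2v_{j\to i}$. The vertex term $i$ and the edge term $(ij)$ of (4) then have the same variation in $M_{j\to i}$. So $\Phi_{\rm B}$ is stationary at a solution.

We will verify three statements for the matrices $A_n+xI$.

1. For $x\ge0$, the solution of (3) is unique. Call its measure $P_n$.
2. When $x$ changes by $\Delta x$, the terms of second order in the change of the solution contribute $O(\Delta x^2)$ to (4).
3. For $x>0$ and every local observable, $\langle\bar\phi\rangle-P_n[\bar\phi]\to0$.

These imply exactness. By statement 2, stationarity and (8),

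$$\partial_x\Phi_{\rm B}=\frac\beta N\sum_iP_n[G_{ii}^S]\in[0,\beta/a].$$

By statement 3 and (6), the derivative of $\Phi-\Phi_{\rm B}$ tends to zero boundedly on compact subsets of $(0,\infty)$. As $x\to\infty$, both functions equal $\beta\ln x+o(1)$, uniformly in $n$. Both are continuous at $x=0$, uniformly in $n$. Integration gives $\Phi(A_n)-\Phi_{\rm B}(A_n)\to0$.

### C. Laplacian-type matrices

In regimes (A) and (B) we show that every tree satisfying the hypotheses has a unique Gibbs measure.

Fix a finite subtree $D$. Place arbitrary messages at a large distance from $D$, and iterate (3) inward. Inserting the result in (7) gives the law of $S\cap D$ under this boundary condition. A frozen exterior configuration corresponds to point masses.

Interpolate linearly between two boundary conditions with a parameter $\tau$, and put $\xi_i=\partial_\tau M_i$. We drop the parent from the notation, let $k$ run over the children of $i$, and write $s_k=A_{ik}^2$ and $Y=A_{ii}-\sum_ks_kv_k$. We also allow a fugacity $z_i$ for each present index, which replaces $Y^\beta$ by $z_iY^\beta$ in (3).

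In regime (A), a diagonal rescaling gives $A_{ii}=K$, $s_k\le1$ and $z_i\ge1$. Put $d=K-1\ge2$. The recursion shows that every $\bar v$ is at most $1/d$. For $w\in[0,1/d]$ define

$$g_i(w)=\partial_\tau\ln\int(1-wv)^\beta M_i(dv),\qquad\text{so that }g_i(0)=0.$$

Let $\mathbb E_w$ average over $c\in\{0,1\}$ and the $v_k\sim M_k$, with weight $1$ when $c=0$ and $z_i(Y-w)^\beta$ when $c=1$. Set

$$V=\frac c{Y-w},\qquad W_k=\frac{c\,s_k}{Y-w+s_kv_k}.$$

The first denominator is at least $3/2$ and the second at least $d$. Hence $V\le2/3$, $W_k\le1/d$ and $0\le\partial_wW_k\le1/d^2$. The probability that $c=0$ is at most $q=1/(1+(3/2)^\beta)<1/2$.

By (9), $g_i(w)=\sum_k\mathbb E_w\,g_k(W_k)$ plus a constant. Differentiating gives

$$g_i'(w)=\sum_k\Big(\mathbb E_w[g_k'(W_k)\,\partial_wW_k]-\beta\operatorname{Cov}_w(g_k(W_k),V)\Big).\tag{10}$$

To bound the covariance, let $\sigma_i$ be the supremum over $w$ of the mean of $\bar v_i-v$ under the law proportional to $(1-wv)^\beta M_i(dv)$. This is the law of $c/Y$ under $\mathbb E_w$. Given $c=1$ and the other variables, $v_k$ has a law of the same form, with parameter $W_k$. Thus $\mathbb E_w[Y-1/\bar v_i\mid c=1]\le d\max_k\sigma_k$, and

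$$\sigma_i\le q/d+\max_k\sigma_k/d .$$

At distance $m$ from the boundary this gives $d\sigma\le2q+2^{-m}$.

Suppose that the children are at distance $m$ and satisfy $|g_k'|\le L$. Split the covariance in (10) by conditioning on $c$.

- The covariance of the conditional means is at most $q(1-q)\cdot\frac Ld\cdot\frac23$ in absolute value.
- Given $c=1$, $W_k$ ranges over an interval of length at most $\frac1d-\frac1{d+(d-1)/d}\le\frac1{5d}$. Also, $V$ falls below its upper bound $1/(1/\bar v_i-w)$ by at most $\frac49(2q+2^{-m})$ on average. So the conditional covariance is at most $\frac L{5d}\cdot\frac49(2q+2^{-m})$ in absolute value.

Summing over at most $d$ children,

$$|g_i'|\le L\Big[\frac12+\frac23\beta q(1-q)+\frac8{45}\beta q+\beta2^{-m}\Big].\tag{11}$$

For $y>0$ one has $ye^y/(1+e^y)^2<0.224$ and $y/(1+e^y)<0.279$. Taking $y=\beta\ln(3/2)$, the first three terms in the bracket sum to less than $0.991$ for every $\beta$. Therefore $|g_i'|\le C\,(0.995)^m$.

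The determinant in (7) is affine in each boundary variable. So the logarithmic $\tau$-derivative of each configuration weight on $D$ is a finite sum of averages of the $g_k$, and it tends to zero. The Gibbs measure is unique. Regime (A) is preserved by adding $xI$.

### D. Weak couplings

The constant $27/2$ comes from the following inequality.

**Lemma 4.** *If $\beta\le27/2$ and $p,u\in[0,1]$, then $p\,|1-\beta(1-p)|\,u(1-u)\le1-pu$.*

*Proof.* If $\beta(1-p)\le1$, the left side is at most $1-u$. Otherwise the claim reads $\beta p(1-p)u(1-u)\le1-pu^2$. Put $\zeta=\sqrt{1-p}$. Then

$$1-pu^2-2(1+\zeta)u(1-u)=\big(1-(1+\zeta)u\big)^2\ge0 .$$

Also $\beta p(1-p)=\beta(1+\zeta)\zeta^2(1-\zeta)\le2(1+\zeta)$, since $\zeta^2(1-\zeta)\le4/27$. ∎

Consider regime (B) with arbitrary positive fugacities. This covers all shifts, because $(A+xI)/(1+x/a)$ again satisfies (2) and (B). The constants below depend only on $a$ and $b$.

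We have $Y\in[a,b]$ and $\sum_ks_k\le b^2$, so $\operatorname{Var}Y=O(\eta)$. Put $y=\mathbb EY$ and $p=z_iy^\beta/(1+z_iy^\beta)$. Let $\|\xi\|$ be the supremum of $|\xi[f]|$ over functions with $|f'|,|f''|\le1$. For such an $f$, differentiating (3) gives

$$\xi_i[f]=\sum_k\int\mathbb E[\psi(Y)\mid v_k=v]\,\xi_k(dv),\qquad \psi(r)=\frac{z_ir^\beta\,\big(f(1/r)-M_i[f]\big)}{1+z_i\mathbb EY^\beta}.$$

The first two derivatives of $\psi$ are bounded. Hence the $k$th integrand has slope $-s_k(\psi'(y)+O(\sqrt\eta))$ and second derivative $O(s_k^2)$. Each $\xi_k$ has total mass zero, so

$$\xi_i[f]=-\psi'(y)\sum_ks_k\,\xi_k[v]+O(\sqrt\eta)\max_k\|\xi_k\| .\tag{12}$$

For $f(v)=v$ we have $M_i[v]=p/y+O(\sqrt\eta)$, and therefore

$$-\psi'(y)=\frac{p\,(1-\beta(1-p))}{y^2}+O(\sqrt\eta).$$

Let $\hat v_i$ be the value of $\bar v_i$ for $\tilde A-\frac a2I$. Introduce the weights

$$\omega_i=\hat v_i-M_i[v]\in\Big[\frac a{2b^2},\frac2a\Big],$$

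and put $u=1/(y\hat v_i)\in(0,1)$. The recursion for $\hat v$ gives

$$\sum_ks_k\omega_k=y(1-u)-\frac a2\le\Big(1-\frac a{2b}\Big)y(1-u).$$

By Lemma 4,

$$\frac{p\,|1-\beta(1-p)|}{y^2}\sum_ks_k\omega_k\le\Big(1-\frac a{2b}\Big)\hat v_i(1-pu)=\Big(1-\frac a{2b}\Big)\omega_i+O(\sqrt\eta).$$

Let $X_m$ and $X_m'$ be the maxima of $|\xi_i[v]|/\omega_i$ and of $\|\xi_i\|$ at distance $m$ from the boundary. Equation (12) yields

$$X_{m+1}\le\Big(1-\frac a{2b}\Big)X_m+C\sqrt\eta\,X'_m,\qquad X'_{m+1}\le CX_m+C\sqrt\eta\,X'_m .\tag{13}$$

Choose $\eta$ so that this $2\times2$ system has spectral radius less than one. Both quantities then decay exponentially. The weights (7) are smooth in the boundary variables, so the Gibbs measure is unique.

In regimes (A) and (B), statement 1 now follows from (8). For statement 3, pass to a subsequence along which the rooted matrices, together with their configurations, converge locally under both $\nu$ and $P_n$. The limiting weighted tree is the same for both, and it satisfies the same hypotheses. By (5), both limits are Gibbs measures given that tree. They therefore agree.

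### E. Analyticity

Fix a finite matrix in regime (A) or (B), or one of its shifts, and define $\hat v$ as above. Identify each message with its moments $(\mu_\ell)_{\ell\ge1}$. We work in the Banach space of sequences with $\mu_\ell/\hat v^\ell\to0$, under the weighted supremum norm. Equation (3) becomes

$$\mu_\ell=\frac{\mathbb EY^{\beta-\ell}}{1+\mathbb EY^\beta}.$$

Expand $Y^{\beta-\ell}$ in monomials in the $v_k$. At $v_k=\hat v_k$, the absolute values of the terms sum to at most

$$C\Big(A_{ii}-\sum_ks_k\hat v_k\Big)^{-\ell}=C\Big(\frac1{\hat v_i}+\frac a2\Big)^{-\ell}.$$

Near the solution, the recursion is thus jointly analytic in the moments, $\beta$ and $x$. It takes values in a space of strictly smaller radius, so its derivative $\mathcal D$ in the moments is compact. The same expansion shows that (4) is analytic.

Signed measures of mass zero are dense in this space, because a power series vanishing on an interval is zero. For such a measure $\xi$, the linear estimates (11) and (13) give $(\mathcal D^m\xi)[f]=O(\theta^m)$, with $\theta<1$ independent of $\beta$. In regime (B), $f$ can be any polynomial. In regime (A), it can be $(1-wv)^\beta$ with $w$ small. These functions separate moment sequences, provided in regime (A) that $\beta$ is not an integer.

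The finite-rank spectral projection of $\mathcal D$ onto the eigenvalues of modulus greater than $\theta$ therefore vanishes on a dense set. So the spectral radius is at most $\theta$. This extends to integer $\beta$: the solution is continuous in the parameters by uniqueness and compactness, and the spectral radius is continuous on compact operators.

The implicit function theorem now makes the solution analytic in $(\beta,x)$. This gives statement 2 and completes Theorem 1 in regimes (A) and (B).

### F. Couplings of arbitrary strength

Regimes (C)–(E) rest on the next proposition, proved in Appendices A and B.

**Proposition 5.** *Fix $\beta$, a degree bound, and spectral bounds $0<a<b$. For a local observable $\phi$ and $\epsilon>0$, there is a local observable $\phi_\epsilon$ with the following properties.*

*(i) For every finite matrix with these bounds in regime (C), (D) or (E), and every configuration $S_0$, we have $|\langle\bar\phi\rangle-\bar\phi_\epsilon(S_0)|\le\epsilon$.*

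*(ii) For every Gibbs measure $P$ of a tree operator with these bounds, $|P[\phi]-P[\phi_\epsilon]|\le\epsilon$ at each root.*

Taking $S_0=\emptyset$ in (i) shows that the limit of $\langle\operatorname{tr}G^S\rangle/N$ for $A_n+xI$ exists and depends only on the local limit. Integrating (6) proves the first assertion of Theorem 3.

To identify the limit with the cavity value, we need finite positive matrices that imitate a given cover. The next lemma is the weighted form of the signing theorem of Marcus, Spielman and Srivastava [15].

**Lemma 6.** *If a finite symmetric matrix $B$ has $\tilde B\succeq aI$, then its edges can be given new signs so that $B\succeq aI$.*

*Proof.* Choose independent uniform signs. For large $c$, the matrix $cI-B$ is a sum of the independent rank-one matrices $|B_{ij}|(e_i\pm e_j)(e_i\pm e_j)^T$ and of fixed positive multiples of the $e_ie_i^T$. For any such sum, some outcome has largest eigenvalue at most the largest root of the expected characteristic polynomial [15, Part II, Theorems 4.4 and 4.5].

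It therefore suffices to show that $m_\Gamma=\mathbb E\det(B-xI)$ is positive for $x<a$, where $\Gamma$ is the graph of $B$. Only matchings survive the expectation, so

$$\frac{m_\Gamma}{m_{\Gamma-i}}=B_{ii}-x-\sum_{k\in\partial i}B_{ik}^2\,\frac{m_{\Gamma-i-k}}{m_{\Gamma-i}}.$$

As in Ref. [16], induction identifies this ratio with the Schur complement at the root of the tree of self-avoiding paths from $i$. That tree is a subtree of the cover, so the ratio is positive. ∎

Fix $A=A_n+xI$ and any solution of (3), with measure $P$. Mark each vertex of the cover by its image in $A$ and by $c_i$. With a uniformly chosen root this marked tree is unimodular, because $P$ is invariant under deck transformations. Every unimodular marked tree is a local limit of finite marked graphs, by work of Bowen, Elek and Lippner; see Ref. [17].

In these finite graphs, delete the vertices whose marked neighborhoods do not match those of $A$. They form a vanishing fraction. Copy the entries of $A$ to what remains. The covers of the resulting matrices are subtrees of $\tilde A$, so Lemma 6 applies. We obtain matrices $B_m\succeq aI$ in the same regime, and configurations $S_m$ whose local statistics converge to $P$. The norms of the $B_m$ are bounded in terms of $b$, $x$ and the degree.

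Proposition 5, applied with $S_0=S_m$ and with $S_0=\emptyset$, gives for large $m$

$$P[\bar\phi]\approx P[\bar\phi_\epsilon]\approx\bar\phi_\epsilon(S_m)\approx\langle\bar\phi\rangle_{B_m}\approx\bar\phi_\epsilon(\emptyset),\tag{14}$$

with error at most $\epsilon$ at each step. The last quantity converges to its value on the cover, which does not depend on the chosen solution. Hence $P$ is unique, and (8) gives statement 1.

For $x>0$, the average $\langle\bar\phi\rangle$ for $A_n+xI$ is also within $\epsilon$ of $\bar\phi_\epsilon(\emptyset)$. The same $\phi_\epsilon$ works for all $n$. Its averages on the graph and on the cover agree asymptotically, because the sequence is locally tree-like. This gives statement 3.

For statement 2, fix a directed edge of $A$ and a function $f$ with $|f|,|f'|\le1$. On $B_m$, let $F=\sum(1-c_j)f(G_{ii}^S)$, summed over the copies $i\to j$ of that edge. By (A1) and (A2) below, $F$ and $\operatorname{tr}G^S$ have variances of the order of the size of $B_m$. Thus

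$$\partial_x\langle F\rangle=\langle\partial_xF\rangle+\beta\operatorname{Cov}(F,\operatorname{tr}G^S)$$

is of the same order. By (14) and Proposition 5(i), the shifted matrices $B_m$ represent the solution at every further shift. Equation (8) then shows that $M_{i\to j}[f]$ is locally Lipschitz in $x$, uniformly in $f$. The integrals in (4) are multilinear with smooth kernels, so statement 2 follows. This completes the proof of Theorem 1.

## IV. Conclusion and Discussion

For Laplacians of random regular graphs of degree $K\ge3$, the cavity free energy of Ref. [1] is exact and has no singularity at any finite temperature. Diagonal dominance is not needed for exactness when $\beta\le2$. At weak coupling, the cavity solution stays unique and exact up to the sharp value $27/2$. Beyond it, a bipartite graph can develop unequal densities on its two sides.

We have not determined the threshold for couplings of arbitrary strength. Our results place it between $2$ and $27/2$, and we conjecture that it equals $27/2$. We do not claim that $1+\sqrt3$ is optimal. Nor have we proved exactness for all diagonally dominant matrices at all temperatures. In particular, regime (A) does not include the quasi-Laplacians with $1<\Lambda<K$, for which Ref. [1] reports numerical instabilities.

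## Appendix A: The variance bound

Let $A$ be finite with $aI\preceq A\preceq bI$, and write $\nabla_jf=f(S+j)-f(S-j)$. We have $\nabla_jG^S=yy^T$, where $y=\sqrt{r_j}\,G^{S+j}e_j$ satisfies $|y|^2\le1/a$. For $i\in S$ we have $r_i=1/G^S_{ii}$, and for $i\notin S$ we have $r_i=A_{ii}-(AG^SA)_{ii}$. Consequently

$$\sum_i|\nabla_jG^S_{ii}|\le1/a,\qquad\sum_i|\nabla_jr_i|\le2b^2/a.\tag{A1}$$

Multiply the weights by $z^{|S|}$ with $z\ge1$, and pin any set of indices. From now on, sums run over the free indices. We claim that in regimes (C)–(E),

$$\operatorname{Var}f\le\chi\sum_i\ell_i^2\quad\text{whenever }|\nabla_if|\le\ell_i,\qquad\chi=\max(b/a,4).\tag{A2}$$

Split $\beta=\alpha+\alpha'$. Add an absent index at rate $k_i=r_i^{\alpha'}$, and remove a present one at rate $k_i=r_i^{-\alpha}/z$. This chain is reversible. Let $\mathcal L$ be its generator. Its Dirichlet form is

$$\mathcal E(f)=\Big\langle\sum_{i\in S}k_i(\nabla_if)^2\Big\rangle=\Big\langle\sum_{i\notin S}k_i(\nabla_if)^2\Big\rangle .$$

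For $i\ne j$ put $\kappa=r_i(S+j)/r_i(S-j)=1-\rho_{ij}^2$. On present indices, $\rho$ is $G^S$ normalized to unit diagonal. On absent indices, it is the normalized Schur complement of $A_S$ in $A$. Define $Q^{t}_{ij}=1-(1-\rho_{ij}^2)^t$, $Q^t_{ii}=1$, and $w_i=k_i\nabla_if$. Then

$$\langle(\mathcal Lf)^2\rangle\ge\Big\langle\sum_{i,j\notin S}Q^{\alpha'}_{ij}w_iw_j+\sum_{i,j\in S}Q^{\alpha}_{ij}w_iw_j\Big\rangle.\tag{A3}$$

This is the inequality underlying Theorem 1.14 of Ref. [8], and we include its short proof. The diagonal terms of the two sides agree. For $i\neq j$, consider the four configurations containing neither index, only $i$, only $j$, and both. The values of $\nu k_ik_j$ are in the ratio $1:\kappa^{\alpha'}:\kappa^{\alpha'}:\kappa^{\alpha'-\alpha}$. After subtracting the right side, all four carry weight $\kappa^{\alpha'}$, and they sum to a positive multiple of $(\nabla_i\nabla_jf)^2$.

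If the right side of (A3) is at least $\lambda\mathcal E(f)$ for all $f$, then applying it to eigenfunctions gives $\operatorname{Var}f\le\mathcal E(f)/\lambda$.

**Regime (C).** Take $\alpha=\alpha'=\beta/2$. For $0<t\le1$, the function $1-(1-\rho^2)^t$ has nonnegative Taylor coefficients. By the Schur product theorem, $Q^{\alpha'}\succeq0$ on absent indices.

On present indices, $G^S\succeq I/b$ gives $\rho\succeq\operatorname{diag}(r_i/b)$. Applying the Schur product theorem to the difference gives

$$Q^\alpha\succeq\operatorname{diag}\big((1-(1-r_i/b)^2)^\alpha\big)\succeq\operatorname{diag}\big((r_i/b)^\alpha\big).$$

Hence $\lambda=b^{-\alpha}/z$ works, and

$$\operatorname{Var}f\le\Big\langle\sum_{i\in S}(b/r_i)^\alpha(\nabla_if)^2\Big\rangle.\tag{A4}$$

**Regime (D), with $\beta>2$.** Take $\alpha=1$ and $\alpha'\le\sqrt3$. To obtain (A4), we only need $Q^{\alpha'}\succeq0$ on absent indices. Schur complements preserve diagonal dominance. So $\rho_{ij}^2=x_{ij}x_{ji}$, with $x_{ij}\ge0$ and $\sum_{j\neq i}x_{ij}\le1$.

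Let $H(x)=3x^2-2x^3$. Expansion shows that $H(x)+H(y)\le H(x+y)$ when $x+y\le1$, and that $H(xy)\le H(x)H(y)$ on $[0,1]^2$. Moreover,

$$H(1-u)-(1-u^{\sqrt3})^2=2u^{\sqrt3}-3u^2+2u^3-u^{2\sqrt3}\ge0\quad\text{on }[0,1].$$

Indeed, this function is positive near $0$ and has a triple zero at $1$. By Descartes' rule of signs for real exponents, it has no other positive zero.

It follows that $0\le Q_{ij}^{\alpha'}\le\sqrt{H(x_{ij})H(x_{ji})}$. Therefore

$$\Big|\sum_{i\ne j}Q^{\alpha'}_{ij}w_iw_j\Big|\le\sum_iw_i^2\sum_{j\ne i}H(x_{ij})\le\sum_iw_i^2 ,$$

as required.

**Regime (E), with $\beta>2$.** Take $\alpha'=0$, so that the first sum in (A3) contributes $\mathcal E(f)$. Since $G^S\preceq I$, we have $\sum_{j\neq i}G_{ij}^2\le G_{ii}(1-G_{ii})$. On present indices this gives

$$\sum_{j\ne i}\sqrt{k_ik_j}\,Q^\beta_{ij}\le\beta\sum_{j\neq i}(G_{ii}G_{jj})^{\beta/2-1}G_{ij}^2\le\beta G_{ii}^{\beta/2}(1-G_{ii})\le2/e .$$

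So $\lambda=1-2/e>1/4$ works. This proves (A2).

For the fluctuation bounds of Theorem 3, take $z=1$. Given the other indices, the mean of $c_ir_i^{-\alpha}(1+\ln^2r_i)$ is at most $r_i^{\alpha'}(1+\ln^2r_i)$, which is bounded on $(0,b]$. Apply (A4) to linear functions of the $c_i$ and to $\ln\det A_S$. The resulting bounds do not involve $a$, so they extend to singular matrices by continuity. In regime (E), use (A2) with $a=1$.

## Appendix B: The local algorithm

We prove Proposition 5. Let $q_i(S)=1/(1+zr_i(S)^\beta)$ be the conditional probability that $i$ is absent at fugacity $z$. By (A1), we can fix $z$ so large that

$$\sum_i|\nabla_jq_i|\le\tfrac12\quad\text{for all }j\text{ and }S.\tag{B1}$$

On a tree we may make all off-diagonal entries nonpositive. The series $G^S=b^{-1}\sum_m(I-A_S/b)^m$ then increases entrywise with $S$. So $|\nabla_jr_i|\le b\rho_{ij}^2\le b^3(A^{-1})_{ij}^2$. After enlarging $z$, we also have on trees

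$$\sum_j\sup_S|\nabla_jq_i|\le\tfrac12\quad\text{for all }i.\tag{B2}$$

For fugacities in $[1,z]$, all single-index conditional probabilities lie in some interval $[\delta,1-\delta]$ with $\delta>0$.

**Concentration.** Consider any pinned measure $\nu'$ with such a fugacity, and let $|\nabla_if|\le\ell_i$. By Cauchy–Schwarz and (A2),

$$\sum_j\operatorname{Cov}(f,c_j)^2\le\chi\operatorname{Var}f\le\chi^2\sum_j\ell_j^2 .$$

Some free index $j$ therefore has $|\operatorname{Cov}(f,c_j)|\le\chi\ell_j$. The two means of $f$ conditioned on $c_j$ differ by at most $2\chi\ell_j/\delta$. Reveal $c_j$ and repeat. Hoeffding's lemma gives $\ln\nu'[e^{f-\nu'[f]}]\le C\sum_j\ell_j^2$. The variational formula for the relative entropy $\mathrm{KL}$ then gives, for every law $\pi$ of the free indices,

$$|\pi[f]-\nu'[f]|^2\le C\,\mathrm{KL}(\pi\|\nu')\sum_j\ell_j^2 .\tag{B3}$$

**Entropy contraction.** This step follows Refs. [12,13]. Given $S$, start with $U_0$ equal to the set of all indices, and remove each index outside $S$ at rate one. If $S\sim\nu$, its law given $U_t$ is the Gibbs measure with fugacity $e^t$, with all indices outside $U_t$ pinned absent. One *round* draws $U=U_{\ln z}$ and resamples $S$ from this conditional law. A round preserves $\nu$.

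Now let $S\sim\pi$, and let $J(t)$ be the mean of $\mathrm{KL}(\pi(\cdot|U_t)\|\nu(\cdot|U_t))$. Under either prior, $U_t$ is a Markov process. Its removal rates $q_i^\pi$ and $q_i^\nu$ are the conditional probabilities of absence. The chain rule for relative entropy gives

$$-J'(t)=\mathbb E\sum_{i\in U_t}\Big(q^\pi_i\ln\frac{q_i^\pi}{q_i^\nu}-q_i^\pi+q_i^\nu\Big)\le\frac1\delta\,\mathbb E\sum_{i\in U_t}(q_i^\pi-q_i^\nu)^2\le CJ(t).$$

The last step is (B3) for linear functions.

The relative entropy between the two laws of $U$ is $J(0)-J(\ln z)\le(1-z^{-C})J(0)$. By data processing, each round contracts relative entropy by this factor. Any point mass has relative entropy at most $N\ln(1/\delta)$. By (B3), after $k$ rounds from any $S_0$ the mean of $\bar\phi$ is within $C_\phi\theta^k$ of $\langle\bar\phi\rangle$, for some $\theta<1$.

**Localization.** In a *local round*, we draw $U$ as before and then run the following dynamics for time $R$. Each index is updated at rate one. It becomes absent if it lies outside $U$. Otherwise it becomes absent with probability $q_i$, computed from the part of $S$ within distance $R$. By (5), this truncation changes $q_i$ by at most some $\epsilon_R'\to0$.

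Couple an exact round with a local one, using the same random variables to draw the sets $U$. Realize the exact resampling by running the untruncated dynamics in stationarity. Let $\Delta(t)$ be the expected fraction of disagreeing indices, and let $\Delta_{\rm in}$ be that fraction for the two inputs. By (B1),

$$\Delta'(t)\le-\Delta(t)+\tfrac12\Delta(t)+\Delta_{\rm in}+\epsilon_R' .$$

The outputs therefore disagree on an expected fraction at most $2\Delta_{\rm in}+2\epsilon_R'+e^{-R/2}$. After $k$ rounds from the same start, this fraction is at most $2^k(2\epsilon'_R+e^{-R/2})$.

Choose $k$ large and then $R$ large. Let $\phi_\epsilon(S_0)$ be the mean of $\phi$ after $k$ local rounds from $S_0$. These rounds have finite range, bounded rates and finite duration. The graphical construction therefore makes $\phi_\epsilon$ a uniform limit of local observables, and we replace it by one of them. This proves (i).

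On a tree, (B2) guarantees that the untruncated infinite dynamics exists and preserves the Gibbs measures for its rates [18, Chapters I and IV]. If $S\sim P$, its law given $U$ is such a measure. So drawing $U$ and running that dynamics preserves $P$. The same coupling applies, using (B2) in place of (B1), with $\Delta$ the supremum of the single-index disagreement probabilities. This proves (ii).

## Appendix C: Large degree: a mean-field model

We prove Theorem 2. By Friedman's theorem [19], there are locally tree-like $K$-regular graphs $\Gamma_n$ whose nontrivial eigenvalues have modulus at most $3\sqrt K$. Let $\Gamma_n'$ be their bipartite double covers.

Put $1$ on the diagonal and $\pm\sqrt{t/K}$ on the edges, with $t<1/4$. By Lemma 6, we can choose the signs so that both matrices are at least $(1-2\sqrt t)I$. We multiply by $\Lambda$ at the end.

Let $S$ have densities $p_1,p_2$ on the two sides of $\Gamma_n'$, and shift the matrix by $x\ge0$. Let $g_i=1/r_i$, computed on the covering tree with the lifted configuration. The Schur complement formula gives

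$$\frac1{g_i}=1+x-\frac tK\sum_{k\in\partial i}c_kg_k+O(1/K).$$

Comparison with the full tree gives $g_i<2$ for large $K$.

By the eigenvalue bound, the average over neighbors is constant on each side, up to a mean-square error $O(1/K)$. Hence $g_i$ is close in mean square to the solution of

$$g_1=\frac1{1+x-tp_2g_2},\qquad g_2=\frac1{1+x-tp_1g_1}.\tag{C1}$$

Here we used that (C1) is a contraction of $[0,2]^2$, with constant at most $4t$. By (5), uniformly in $S$,

$$\frac1N\operatorname{tr}G^S=\tfrac12(p_1g_1+p_2g_2)+O(K^{-1/2})+o(1).$$

The solution of (C1) is a stationary point, in $(g_1,g_2)$, of

$$\Psi=\frac12\Big[\sum_{i=1,2}p_i\big((1+x)g_i-1-\ln g_i\big)-tp_1p_2g_1g_2\Big].$$

At this point, $\partial_x\Psi=\frac12(p_1g_1+p_2g_2)$ and $\partial_{p_i}\Psi=-\frac12\ln g_i$. Both $\Psi$ and $N^{-1}\ln\det A_S$ equal $\frac12(p_1+p_2)\ln x+O(1/x)$ for large $x$. Integrating down to $x=0$ shows that they agree, up to an error that vanishes uniformly in $S$ as $n\to\infty$ and then $K\to\infty$. The same argument applies to $\Gamma_n$, with $p_1=p_2$.

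Now multiply the matrices by $\Lambda$, and let $h$ be the binary entropy. In this double limit, $\Phi(A_n')\to\max F(p_1,p_2)$ and $\Phi(A_n)\to\max F(p,p)$, where

$$F(p_1,p_2)=\tfrac12\big[h(p_1)+h(p_2)+\beta(p_1+p_2)\ln\Lambda\big]+\beta\Psi(p_1,p_2).$$

On the diagonal, $g=2/(1+\sqrt{1-4tp})$ increases with $p$. So $F(p,p)$ is strictly concave. Choose $\Lambda$ to place its maximum at $p=5/9$. Differentiating (C1) in the transverse direction gives

$$\frac{d^2}{d\epsilon^2}F(p+\epsilon,p-\epsilon)\Big|_{\epsilon=0}=-\frac1{p(1-p)}+\frac{\beta tg^2}{1+tpg^2}.$$

As $t\uparrow1/4$ we have $g\to6/5$, and this expression tends to

$$-\frac{81}{20}+\frac{3\beta}{10}=\frac3{10}\Big(\beta-\frac{27}2\Big)>0 .$$

For $t$ close to $1/4$, the maximum of $F$ therefore exceeds its maximum on the diagonal. Taking $\delta$ to be half the difference proves Theorem 2. It also shows that, for large $K$, configurations of $\Gamma_n'$ with nearly equal densities on the two sides have exponentially small total probability.
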